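\documentclass[11pt, a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage{hyperref}
\hypersetup{hidelinks}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bF}{\mathbf{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rO}{\mathrm{O}}
\newcommand{\tO}{\tilde{\mathrm{O}}}
\DeclareMathOperator{\pf}{pf}
\DeclareMathOperator{\tr}{tr}

\title{Constructing Exact Matchings of All Weights\\ in Randomized $\rO(n^{3.079})$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sato and Yamaguchi showed that the weights attained by the perfect matchings of a $0/1$-weighted graph on $n$ vertices can all be determined in randomized $\rO(n^\omega)$ time, where $\omega$ is a matrix multiplication exponent.
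Their algorithm needs $\rO(n^{\omega+2})$ time to produce a matching of each of these weights, and they asked for $\rO(n^{\omega+1})$ or better.

We give a Monte Carlo algorithm that, for any $0/1$-weighted graph, outputs a perfect matching of every feasible weight in $\tO(n^{7/2-1/\omega})$ time in total.
This is $\rO(n^{3.079})$, and it is polynomially smaller than $n^{\omega+1}$ for every $\omega>2$.
The algorithm uses random edge costs that are too small to isolate a solution, but large enough that the optimal solutions of each weight form a graph with few branching vertices.
One bivariate matrix computation reveals these graphs for all weights together.
We also treat integer weights up to $n^2$, and show that $\tO(n^\omega)$ time suffices for all the weights of a $0/1$-weighted graph that are attained by exactly one perfect matching.
\end{abstract}

\tableofcontents

\section{Introduction}
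Fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $\rO(n^\omega)$ operations by a recursive bilinear algorithm with rational coefficients.
One may take $\omega=2.371339$~\cite{ADWXXZ2025}, and a recent preprint~\cite{OpenAI2026} allows any $\omega>9/4$.
We measure time on a word RAM with $\rO(\log n)$-bit words, and $\tO$ hides polylogarithmic factors.

Consider a graph on $n$ vertices whose edges have weight $0$ or $1$.
Call an integer $k$ \emph{feasible} if some perfect matching has weight exactly $k$.
Deciding feasibility is the \emph{exact matching problem} of Papadimitriou and Yannakakis~\cite{PY1982}.
Mulmuley, Vazirani, and Vazirani~\cite{MVV1987} solved both its decision and its search version in randomized polynomial time, using their isolation lemma.

Without the weight constraint, a perfect matching can be found in randomized $\rO(n^\omega)$ time by algebraic methods~\cite{MS2004,Harvey2009}, and now in $n^{2+\mathrm{o}(1)}$ time~\cite{LLZ2026}.
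Sato and Yamaguchi brought the decision version of exact matching down to the former bound, by reducing the determinant of a matrix pencil to a characteristic polynomial.

\begin{theorem}[Sato and Yamaguchi~\cite{SY2025}]\label{thm:SY}
The set of feasible weights of a $0/1$-weighted graph on $n$ vertices can be computed, with high probability, in $\rO(n^\omega)$ field operations.
A perfect matching of one given feasible weight can be found in expected $\rO(n^{\omega+1})$ field operations.
\end{theorem}

Thus all the answers cost $\rO(n^\omega)$, while all the witnesses cost $\rO(n^{\omega+2})$.
They asked how far this gap can be closed, and proposed three targets.

\begin{question}[Sato and Yamaguchi~\cite{SY2025}]\label{qu:SY}
Can one construct (1) matchings of all feasible weights in $\rO(n^{\omega+1})$ time, (2) a matching of one feasible weight in $\rO(n^\omega)$ time, or (3) matchings of all feasible weights in $\rO(n^\omega)$ time?
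\end{question}

Target (2) implies target (1), but it gives nothing better for the set of all weights.
To go below $n^{\omega+1}$, the average time per matching must be less than that of the feasibility test in Theorem~\ref{thm:SY}.
Self reduction does not provide this.
It makes different choices for different weights, and can soon be left with $\Theta(n)$ different graphs of nearly full size.

\subsection{Our Result}
We show that most of the work can be shared among the weights.

\begin{theorem}\label{thm:main}
Given a $0/1$-weighted graph on $n$ vertices, one can construct a perfect matching of every feasible weight, with high probability, in $\tO(n^{7/2-1/\omega})$ time in total.
\end{theorem}

The exponent is smaller than $\omega+1$ by $(\omega-2)(2\omega-1)/(2\omega)$.
The table lists some values, rounded up.
Even with schoolbook matrix multiplication, our bound is below $n^{\omega+1}$ for every $\omega$ currently known.

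\begin{center}
\begin{tabular}{lccc}
\hline
Exponent for all weights & $\omega=3$ & $\omega=2.371339$ & $\omega\to9/4$\\
\hline
Theorem~\ref{thm:SY} & $5$ & $4.372$ & $4.25$\\
Target (1), or target (2) for each weight & $4$ & $3.372$ & $3.25$\\
Theorem~\ref{thm:main} & $3.167$ & $3.079$ & $3.056$\\
\hline
\end{tabular}
\end{center}

When $\Theta(n)$ weights are feasible, the average time per matching is $\rO(n^{2.079})$, which is close to the time needed to read a dense graph.
Theorem~\ref{thm:main} is the case $U=1$ of the following statement.

\begin{theorem}\label{thm:integer}
Given a graph with $n$ vertices, at most $n^2$ edges, and weights in $\{0,1,\dots,U\}$, where $1\le U\le n^2$, one can construct a perfect matching of every feasible weight, with high probability, in $\tO(U^{1+1/(2\omega)}\,n^{7/2-1/\omega})$ time in total.
\end{theorem}

We do not reach target (3) in general.
Up to logarithmic factors, we do reach it for the weights that need no tie breaking.

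\begin{theorem}\label{thm:unique}
Given a $0/1$-weighted graph on $n$ vertices, one can construct, with high probability and in $\tO(n^\omega)$ time in total, every perfect matching that is the only one of its weight.
\end{theorem}

The proof of Theorem~\ref{thm:main} has three steps.
\begin{enumerate}
\item Give each edge a random cost of order $W$, and let $G_k$ be the union of the perfect matchings that have maximum cost among those of weight $k$.
We take $W\approx n^{1/2-1/\omega}$, far below the range needed for isolation.
Still, a vertex has degree at least $3$ in $G_k$ with probability at most $W^{-2}$.
\item Compute the graphs $G_k$ for all $k$ together, in $\tO(n^3W)$ time.
They are encoded in the diagonals of a few matrices $BA^{-1}$, where $A$ is a Tutte matrix with one variable for weight and one for cost.
Treating this as $\tO(nW)$ separate pencils would take $\tO(n^{\omega+1}W)$ time.
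We instead halve the matrix dimension and double the precision repeatedly, interpolating after each step.
\item Shorten the long paths of $G_k$.
Apart from disjoint edges and cycles, this leaves $\rO(n/W^2)$ edges of weight at most $W$.
A fast self reduction solves this instance in $\tO((n/W^2)^\omega W)$ time.
\end{enumerate}
Steps 2 and 3 both rest on Lemma~\ref{lem:doubling}.
It says that a block of $A^{-1}$, bordered by random projections, determines its own power series expansion from a short prefix.
This holds for arbitrary invariant factors, which matters because the determinant of a Tutte matrix is a square and may have large monomial factors.

Several ingredients come from earlier work.
Random costs are from~\cite{MVV1987}, and our bound on ties uses an argument on shifted exponential variables from graph clustering~\cite{MPVX2015}.
Random block projections and matrix Pad\'e approximation for parametrized matrices were developed by Kaltofen and Villard~\cite{KV2004}; see also Villard~\cite{Villard2026} for recent work on the related problem of division-free determinants.
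Karczmarz and Sankowski~\cite{KS2023} obtain submatrices of many powers of a generic matrix from its Frobenius form.
The lazy updates in Step 3 follow the pattern of~\cite{MS2004,Harvey2009}.

\begin{remark}
Each matching is checked before it is output.
Hence the only possible error is that a requested weight receives no matching.
``With high probability'' means with probability at least $1-n^{-c}$ for any prescribed constant $c$.
\end{remark}

\subsection{Organization}
Section~\ref{sec:prelim} proves the doubling lemma and recalls the Tutte matrix.
Section~\ref{sec:main} carries out the three steps and proves Theorem~\ref{thm:main}.
Section~\ref{sec:ext} proves Theorems~\ref{thm:integer} and~\ref{thm:unique}.

\section{Preliminaries}\label{sec:prelim}
We compute in a prime field $\bF$ of size $p=\Theta(n^{c_0})$, where $n$ is the number of vertices of the input graph and $c_0$ is a sufficiently large constant.
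All dimensions and degrees below are bounded by a fixed polynomial in $n$.
In particular, they are smaller than $p$, and a failure probability of $n^{\rO(1)}/p$ is negligible.
Random field elements are independent and uniform.

\subsection{Polynomials and Matrices}
We write $[u^j]f$ for the coefficient of $u^j$ in $f$.
We use the following standard tools; see, e.g., \cite{GG2013}.
Polynomial multiplication, multipoint evaluation, interpolation, and translation of a variable take quasi-linear time.
So do square roots of truncated power series with constant term $1$, and exponentials of those with constant term $0$.
Two $s\times s$ matrices over $\bF[u]/(u^\ell)$ can be multiplied, and an invertible one can be inverted, in $\tO(s^\omega\ell)$ time.
By the Schwartz--Zippel lemma, a nonzero polynomial of total degree $d$ vanishes at a random point with probability at most $d/p$.

We also need two deterministic algorithms for polynomial matrices.

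\begin{theorem}[Labahn, Neiger, and Zhou~\cite{LNZ2017}]\label{thm:det}
The determinant of an $s\times s$ matrix over $\bF[u]$ of degree at most $d$, where $d\ge1$, can be computed in $\tO(s^\omega d)$ time.
\end{theorem}

A square polynomial matrix is \emph{monic of degree $m$} if it equals $t^mI$ plus terms of lower degree.

\begin{theorem}[Matrix Pad\'e approximation~\cite{GJV2003}; see also {\cite[Section~2]{HNRS2020}}]\label{thm:pade}
Let $H=\sum_{j\ge0}H_jt^{-j-1}$ with $H_j\in\bF^{s\times s}$.
Suppose that $HD$ and $D'H$ are polynomial matrices for some (unknown) monic $D,D'$ of degree $m\ge1$.
Then the first $10m$ coefficients of $H$ can be computed from $H_0,\dots,H_{2m}$ in $\tO(s^\omega m)$ time.
\end{theorem}

In the terminology of these references, the assumption implies that the minimal left and right generators of $(H_j)$ have degree at most $m$.
Their algorithm finds a row-reduced left generator $Q$ from $2m+1$ terms.
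The polynomial matrix $QH$ is determined by the same terms, and $Q^{-1}(QH)$ is then expanded by Newton iteration.

The next lemma supplies the matrices $D$ and $D'$.
For empty $Z$ it is known from the analysis of block Krylov methods~\cite{KV2004}, and goes back to Rosenbrock~\cite{Rosenbrock1970}.
We need to add arbitrary vectors to the random ones, so we give a full proof.

\begin{lemma}\label{lem:krylov}
Let $V$ be an $\bF[t]$-module of dimension $N$ over $\bF$, and let $s,m$ be positive integers with $sm\ge N$.
For $Z\subseteq V$, let $K(Z)$ be the linear span of $\{\,t^jz\mid z\in Z,\ 0\le j<m\,\}$.
Let $Y$ consist of $s$ independent uniform elements of $V$.
Then, with probability at least $1-N/p$, the space $K(Y\cup Z)$ is a submodule for every $Z\subseteq V$.
\end{lemma}

\begin{proof}
Write $V=\bigoplus_{i\ge1}\bF[t]/(f_i)$, where $f_{i+1}\mid f_i$ and $f_i=1$ for large $i$.
Put $\nu_j\coloneqq\sum_{i\le j}\deg f_i$.
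The $i$th invariant factor of a submodule divides $f_i$.
Hence a submodule generated by $j$ elements has dimension at most $\nu_j$.

Suppose that $\dim K(Y)=\nu_s$.
Then $K(Y)$ is the whole submodule $S$ generated by $Y$.
For any $z\in V$, the cyclic module $(S+\bF[t]z)/S$ has dimension at most
\[\nu_{s+1}-\nu_s=\deg f_{s+1}\le\frac{N}{s+1}\le m,\]
so it is spanned by the images of $z,tz,\dots,t^{m-1}z$.
Therefore $K(Y\cup Z)=S+\sum_{z\in Z}\bF[t]z$, which is a submodule.

The equality $\dim K(Y)=\nu_s$ holds as soon as some minor of order $\nu_s$ of the spanning vectors is nonzero.
Each such minor is a polynomial of degree at most $N$ in the coordinates of $Y$.
By the Schwartz--Zippel lemma, it suffices to find one $Y$ with $\dim K(Y)=\nu_s$ over the algebraic closure of $\bF$.
Restricting to the first $s$ summands of $V$, we are left with the following claim:
over an algebraically closed field, a module of dimension $\nu\le sm$ that is generated by $s$ elements equals $K(\{y_1,\dots,y_s\})$ for some $y_1,\dots,y_s$.

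We use induction on $s$, the case $s=1$ being clear.
For $s\ge2$, let $e_1,\dots,e_s$ generate the cyclic summands of the module, with annihilators $f_s\mid\cdots\mid f_1$.
Set $\gamma\coloneqq\max\{\deg f_s,\ \nu-(s-1)m\}$.
Both terms are at most $\nu/s$, so $\gamma\le m$ and $\gamma\le\deg f_1$.
As $f_1$ splits into linear factors, there is a polynomial $g$ of degree $\gamma$ with $f_s\mid g\mid f_1$.
The element $y_s\coloneqq(f_1/g)e_1+e_s$ has annihilator $g$.
Thus $K(\{y_s\})$ is a submodule of dimension $\gamma$.
The quotient by it is generated by $e_1,\dots,e_{s-1}$ and has dimension $\nu-\gamma\le(s-1)m$.
Apply the induction hypothesis to the quotient and lift the resulting elements.
\end{proof}

We can now prove the main algebraic tool.

\begin{lemma}[Doubling lemma]\label{lem:doubling}
Let $s\le q$ be powers of two, let $\delta\ge1$ be an integer, and put $\ell_s\coloneqq5q\delta/s$.
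Let $A\in\bF[u]^{q\times q}$ have degree at most $\delta$, with $A(0)$ nonsingular.
Choose $X,Y\in\bF[u]^{q\times s}$ of degree at most $\delta$ uniformly at random.
With probability at least $1-2q\delta/p$, the following holds for all $r\le2s$ and all $L,R\in\bF[u]^{q\times r}$ of degree at most $\delta$.
For the power series matrix
\[T\coloneqq[\,X\ \ L\,]^\top A^{-1}\,[\,Y\ \ R\,],\]
one can compute $T\bmod u^{2\ell_s}$ from $T\bmod u^{\ell_s}$ in $\tO(s^\omega\ell_s)$ time, without access to $A$.
\end{lemma}

\begin{proof}
For a matrix $Z$ of degree at most $\delta$, write $Z^*\coloneqq t^\delta Z(1/t)$.
The coefficient of $t^\delta$ in $A^*$ is the nonsingular matrix $A(0)$.
Hence the module $V\coloneqq\bF[t]^q/A^*\bF[t]^q$ has dimension $q\delta$, and each class has a unique representative of degree less than $\delta$.
In particular, the columns of $Y^*$ represent independent uniform elements of $V$.

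Apply Lemma~\ref{lem:krylov} with $m\coloneqq q\delta/s$.
With probability at least $1-q\delta/p$, for every $R$, the columns of $t^j[\,Y\ R\,]^*$ with $j<m$ span a submodule of $V$.
This submodule contains the columns of $t^m[\,Y\ R\,]^*$.
So there is a monic $D$ of degree $m$ for which $(A^*)^{-1}[\,Y\ R\,]^*D$ is a polynomial matrix.
Observe that
\[\bigl([\,X\ L\,]^*\bigr)^\top(A^*)^{-1}[\,Y\ R\,]^*=t^\delta\,T(1/t).\]
The terms of the right-hand side with negative exponents form the series
\[H\coloneqq\sum_{j\ge0}\bigl([u^{\delta+1+j}]T\bigr)\,t^{-j-1}.\]
It follows that $HD$ is a polynomial matrix.
The same argument for $A^\top$ and $X$ gives a monic $D'$ of degree $m$ such that $D'H$ is a polynomial matrix.

Since $1\le\delta\le m$, we have $\delta+1+2m<5m=\ell_s$.
Thus the given prefix of $T$ contains $H_0,\dots,H_{2m}$, and Theorem~\ref{thm:pade} yields the missing coefficients.
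\end{proof}

In both applications, we draw $q\times q$ matrices $X,Y$ once, and use their first $s$ columns $X_s,Y_s$ for block size $s$.
Note that $2\ell_s=\ell_{s/2}$.
One doubling therefore provides exactly the precision that blocks of half the size require.

\subsection{Matchings and the Tutte Matrix}\label{sec:tutte}
Graphs may have parallel edges but have no loops.
The input graph $G=(V,E)$ has an even number $n$ of vertices, at most $n^2$ edges, and weights $w\colon E\to\{0,\dots,U\}$, where $1\le U\le n^2$.
For $0/1$ weights the bound on $|E|$ is no restriction, as parallel edges of equal weight are redundant.

Let $c\colon E\to\mathbb{Z}_{\ge0}$ be a \emph{cost} function, and choose a random $\rho_e\in\bF$ for each edge.
For $e=\{v,v'\}$ with $v<v'$, let $A^e$ be the $V\times V$ matrix with $\rho_ey^{w(e)}z^{c(e)}$ in position $(v,v')$, its negative in position $(v',v)$, and zeros elsewhere.
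The (evaluated) \emph{Tutte matrix} is $A\coloneqq\sum_eA^e$.
Its Pfaffian satisfies $(\pf A)^2=\det A$ and
\begin{equation}\label{eq:pf}
\pf A=\sum_{M}\pm\,y^{w(M)}z^{c(M)}\prod_{e\in M}\rho_e,
\end{equation}
where $M$ ranges over the perfect matchings.
When no costs are given, we take $c=0$.

Let $P_e$ be the part of the sum~\eqref{eq:pf} with $e\in M$.
Regarding $\rho_e$ as a variable, we have $P_e=\rho_e\,\partial(\pf A)/\partial\rho_e$.
If $A$ is nonsingular, Jacobi's formula and skew symmetry give
\begin{equation}\label{eq:Pe}
P_e=\tfrac12\pf A\cdot\tr(A^eA^{-1})=\pf A\cdot A^e_{v,v'}\,(A^{-1})_{v',v},
\end{equation}
for either ordering of the ends $v,v'$ of $e$.

Distinct matchings give distinct monomials in the $\rho_e$.
By the Schwartz--Zippel lemma, a fixed coefficient of $\pf A$ or $P_e$ to which some matching contributes is nonzero with probability at least $1-n/p$.
Likewise, if a perfect matching exists, then $A(y_0,z_0)$ is nonsingular for random $y_0,z_0$ with high probability.

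\section{An $\tO(n^{7/2-1/\omega})$-Time Randomized Algorithm for All Weights}\label{sec:main}
We state the lemmas for general $U$, so that they also serve in Section~\ref{sec:ext}.
Fix a power of two $W$ with $2\le W\le2\sqrt n$, and put
\[\Delta\coloneqq\lceil\log_2(8n)\rceil,\qquad d\coloneqq\lceil W\ln(8n^2)\rceil.\]

\subsection{Small Random Costs}
Choose the costs independently with $\Pr(c(e)\ge j)=(1-1/W)^j$ for $j=0,1,\dots$.
For a feasible $k$, let $c^*(k)$ be the maximum cost of a perfect matching of weight $k$.
Let $G_k$ be the union of all perfect matchings of weight $k$ and cost $c^*(k)$.

\begin{lemma}\label{lem:ties}
For every feasible $k$, every vertex $v$, and every integer $j\ge1$,
\[\Pr\bigl(\deg_{G_k}(v)\ge j+1\bigr)\le W^{-j}.\]
\end{lemma}

\begin{proof}
Condition on the costs of the edges not incident to $v$.
Let $E'$ be the set of edges at $v$ that lie in some perfect matching of weight $k$.
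We may assume $|E'|\ge j+1$.
For $e\in E'$, let $a_e$ be the maximum of $c(M\setminus\{e\})$ over the perfect matchings $M\ni e$ of weight $k$.
A matching has only one edge at $v$, so the conditioning fixes the integers $a_e$.
The edges of $G_k$ at $v$ are exactly the maximizers of $a_e+c(e)$ over $E'$.

We may write $c(e)=\lfloor\xi_e\rfloor$ for independent exponential variables with $\Pr(\xi_e\ge x)=(1-1/W)^x$.
Let $S$ be the set of $j$ edges with the largest values $a_e+\xi_e$, and let $\theta$ be the next largest value.
If $\lfloor a_e+\xi_e\rfloor$ has at least $j+1$ maximizers, then $a_e+\xi_e<\theta+1$ for all $e\in S$.

Now condition also on $S$ and on the $\xi_e$ with $e\in E'\setminus S$, which fixes $\theta$.
The values $a_e+\xi_e$ with $e\in S$ are then independent, each conditioned only to exceed $\theta$.
By memorylessness, each is distributed as $\max\{a_e,\theta\}$ plus a fresh exponential variable.
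So each is below $\theta+1$ with probability at most $1/W$.
\end{proof}

Call a spanning subgraph of $G$ \emph{thin} if it is a nonempty union of perfect matchings and
\begin{enumerate}
\item[(T1)] its maximum degree is at most $\Delta$;
\item[(T2)] at most $8n/W$ of its vertices have degree at least $2$;
\item[(T3)] the degrees of its vertices of degree at least $3$ sum to at most $32n/W^2$.
\end{enumerate}

\begin{corollary}\label{cor:thin}
For each feasible $k$, with probability at least $1/2$, all costs are at most $d$ and $G_k$ is thin.
\end{corollary}

\begin{proof}
Some cost exceeds $d$ with probability at most $n^2\exp(-d/W)\le1/8$.
By Lemma~\ref{lem:ties}, (T1) fails with probability at most $n2^{-\Delta}\le1/8$.
The same lemma bounds the expectation of the quantity in (T2) by $n/W$, and that of the quantity in (T3) by
\[n\Bigl(3W^{-2}+\sum_{j\ge3}W^{-j}\Bigr)\le\frac{4n}{W^2}.\]
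By Markov's inequality, (T2) and (T3) each fail with probability at most $1/8$.
\end{proof}

\subsection{Simultaneous Computation of the Graphs $G_k$}\label{sec:diagonal}
The algebraic task is to compute the diagonal of a bivariate matrix quotient.
The following theorem does so in time nearly linear in the dense size of the output.

\begin{theorem}\label{thm:diagonal}
Let $A,B\in\bF[y,z]^{n\times n}$ have degree at most $d_1$ in $y$ and at most $d_2$ in $z$, where $1\le d_1,d_2\le n^{\rO(1)}$.
Suppose that $A$ is skew-symmetric and that a point $(y_0,z_0)$ with $A(y_0,z_0)$ nonsingular is given.
Then the $n$ polynomials
\[Q_i\coloneqq\frac{\pf A}{\pf A(y_0,z_0)}\cdot(BA^{-1})_{i,i}\qquad(i=1,\dots,n)\]
can be computed, with high probability, in $\tO(n^3d_1d_2)$ time.
\end{theorem}

\begin{proof}
Each nonzero entry of $\pf A\cdot A^{-1}$ is, up to sign, a Pfaffian of order $n-2$.
So $Q_i$ is indeed a polynomial, of degree at most $nd_1/2$ in $y$ and at most $nd_2/2$ in $z$.

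\medskip\noindent\emph{Change of variables.}
By symmetry, assume $d_1\le d_2$.
Put $a\coloneqq\lceil d_2/d_1\rceil$ and $\delta\coloneqq2ad_1\le4d_2$, and substitute
\[y=y_0+\lambda u^a,\qquad z=z_0+u.\]
From now on, $A$, $B$, and $Q_i$ are regarded as polynomials in $u$ and $\lambda$.
In $u$, the matrices have degree at most $\delta$, and $Q_i$ has degree at most $n\delta/2$.
The substitution maps $(y-y_0)^j(z-z_0)^{j'}$ to $\lambda^ju^{aj+j'}$, and these monomials are distinct.
Hence it can be undone by renaming monomials and translating the variables, in $\tO(n^2d_1d_2)$ time for each $Q_i$.

The entries of $A$ and $B$ lie in the ring
\[\cR\coloneqq\Bigl\{\,\sum_{j\ge0}g_j(\lambda)u^j\Bigm| g_j\in\bF[\lambda],\ \deg g_j\le j/a\,\Bigr\}.\]
At $u=0$, the matrix $A$ is nonsingular and independent of $\lambda$.
Expanding $A^{-1}$ as a geometric series shows that its entries also lie in $\cR$.
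An element of $\cR$ is determined modulo $u^\ell$ by its specializations at $\lfloor\ell/a\rfloor+1$ values of $\lambda$.
Thus low precision in $u$ requires only few values of $\lambda$, and this is the source of the saving.

\medskip\noindent\emph{The diagonal of $BA^{-1}$.}
Let $q$ be the least power of two with $q\ge n$.
For this part of the proof, pad $A$ with an identity block and $B$ with zeros, to order $q$.
Draw random $X,Y\in\bF[u]^{q\times q}$ of degree at most $\delta$.
Split $\{1,\dots,q\}$ recursively into halves.
For a block $J$ of size $s$ in this binary tree, let $E_J$ be the matrix formed by the unit column vectors indexed by $J$, and define
\[T_J\coloneqq[\,X_s\ \ B^\top E_J\,]^\top A^{-1}\,[\,Y_s\ \ E_J\,]\in\cR^{2s\times2s}.\]
We compute $T_J\bmod u^{\ell_s}$ for all blocks, from the root downwards.

At the root, $\ell_q=5\delta$, so $\rO(d_1)$ values of $\lambda$ suffice.
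Direct inversion and multiplication take $\tO(n^\omega d_1d_2)$ time.

Suppose that $T_J\bmod u^{\ell_s}$ is known and $s>1$.
Evaluate it at $\lambda=0,1,\dots,\lfloor2\ell_s/a\rfloor$, which are $\rO(nd_1/s)$ points.
At each point, double the precision by Lemma~\ref{lem:doubling}.
Interpolation then gives $T_J\bmod u^{2\ell_s}$.
For each half $J'$ of $J$, the matrix $T_{J'}$ is a submatrix of $T_J$, and it is now known modulo $u^{\ell_{s/2}}$.

The event in Lemma~\ref{lem:doubling} is needed for $\rO(nd_1)$ specializations of $A$ and $\rO(\log n)$ values of $s$.
These specializations do not depend on $X$ and $Y$, so all the events hold with high probability.
One block of size $s$ costs
\[\rO(nd_1/s)\cdot\tO(s^\omega\ell_s)=\tO(n^2s^{\omega-2}d_1d_2),\]
including evaluation and interpolation.
The $q/s$ blocks of size $s$ therefore cost $\tO(n^3s^{\omega-3}d_1d_2)$.
As $\omega\le3$, the total is $\tO(n^3d_1d_2)$.
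At the leaf $\{i\}$, the lower right entry is $(BA^{-1})_{i,i}$ modulo $u^{5q\delta}$.

\medskip\noindent\emph{The Pfaffian.}
Return to the unpadded matrices, and let $P\coloneqq\pf A/\pf A|_{u=0}$.
Then $P|_{u=0}=1$ and
\[2u\,\frac{\partial}{\partial u}\log P=\tr(B'A^{-1}),\qquad\text{where } B'\coloneqq u\,\frac{\partial A}{\partial u}.\]
The entries of $B'$ lie in $\cR$ and have degree at most $\delta$ in $u$.
These are the only properties of $B$ used in the recursion, so a second run computes this trace modulo $u^{5q\delta}$.
Integration and exponentiation at $\rO(nd_1)$ values of $\lambda$, followed by interpolation, yield $P$.
Finally, we multiply each $(BA^{-1})_{i,i}$ by $P$ in $\tO(n^2d_1d_2)$ time.
The precision exceeds the degree of $Q_i$, so we obtain $Q_i$ exactly.
\end{proof}

We apply this to a few matrices $B$ and decode by sparse interpolation, as in~\cite{BT1988}.

\begin{lemma}\label{lem:supports}
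Fix costs in $\{0,\dots,d\}$.
In $\tO(n^3UW)$ time, one can compute a subgraph $H_k$ with at most $n\Delta$ edges for each $k=0,\dots,nU/2$ such that, with high probability, $H_k=G_k$ whenever $k$ is feasible and $G_k$ satisfies {\rm(T1)}.
\end{lemma}

\begin{proof}
Form the Tutte matrix $A$ and choose $y_0,z_0$ at random.
If $A(y_0,z_0)$ is singular, return empty graphs; this has negligible probability if $G$ has a perfect matching.
Label the edges by the distinct nonzero field elements $\gamma_e\in\{1,\dots,|E|\}$.
For $j=0,\dots,2\Delta-1$, apply Theorem~\ref{thm:diagonal} to $A$ and $B_j\coloneqq\sum_e\gamma_e^jA^e$, with $d_1=U$ and $d_2=d$.
This takes $\tO(n^3UW)$ time.
By~\eqref{eq:Pe}, it gives, up to a common nonzero factor, the polynomials
\[Q_{v,j}\coloneqq\sum_{e\ni v}\gamma_e^jP_e\qquad(v\in V,\ 0\le j<2\Delta).\]

Since $Q_{v,0}=\pf A$, we can read off the feasible weights $k$ and the values $c^*(k)$, correctly with high probability.
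Put $\mu_{k,e}\coloneqq[y^kz^{c^*(k)}]P_e$.
This is zero if $e\notin G_k$, and with high probability it is nonzero for all $k$ and all $e\in G_k$.
For each feasible $k$ and each $v$, we thus know the first $2\Delta$ terms of the sequence
\[\sigma_j\coloneqq\sum_{e\in G_k,\ e\ni v}\mu_{k,e}\,\gamma_e^j.\]
Its minimal polynomial is $\prod(t-\gamma_e)$, taken over the edges of $G_k$ at $v$.
If there are at most $\Delta$ of them, the Berlekamp--Massey algorithm and randomized root finding~\cite{GG2013} recover them with high probability in polylogarithmic time.
Let $H_k$ consist of the recovered edges, ignoring any vertex at which decoding fails.
Decoding takes $\tO(n^2U)$ time in total.
\end{proof}

\subsection{Self Reduction in a Thin Graph}
We first treat graphs with few edges, using the doubling lemma a second time.

\begin{lemma}\label{lem:sparse}
Let $H$ be a graph with at most $b$ vertices, at most $b$ edges, and weights in $\{0,\dots,\delta\}$, where $1\le b,\delta\le n^{\rO(1)}$.
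With high probability and in $\tO(b^\omega\delta)$ time, one can compute the feasible weights of $H$ and construct a perfect matching of any one given feasible weight $k$.
\end{lemma}

\begin{proof}
Substitute $y=y_0+u$ in the Tutte matrix of $H$, for a random $y_0$.
Compute the determinant by Theorem~\ref{thm:det}.
If its constant term is zero, report that no weight is feasible.
Otherwise, divide by the constant term and take the power series square root.
This gives the Pfaffian up to a nonzero scalar, and translating back to $y$ reveals the feasible weights.

For the construction, list the edges as $e_1,\dots,e_h$ and put $H^0\coloneqq H$.
Let $H^i\coloneqq H^{i-1}-e_i$ if $k$ is feasible in that graph, and $H^i\coloneqq H^{i-1}$ otherwise.
The last graph contains a perfect matching $M$ of weight $k$.
Any edge outside $M$ would have been deleted, so the last graph equals $M$.
We simulate this process, whose course does not depend on any random choice.

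Let $q$ be the least power of two with $q\ge b$.
Let $A_i(u)$ be the Tutte matrix of $H^i$, padded with an identity block to order $q$.
Draw $X$ and $Y$ as before.
With high probability, the following hold for all $i$:
\begin{itemize}
\item the coefficient of $y^k$ in the Pfaffian of $H^{i-1}-e_i$ is nonzero exactly when $k$ is feasible in that graph;
\item $A_i(0)$ is nonsingular;
\item the conclusion of Lemma~\ref{lem:doubling} holds for $A_i$, $X_s$, and $Y_s$, for every power of two $s\le q$.
\end{itemize}
Assume that they do.

Split $\{1,\dots,q\}$ recursively into halves.
For a block $J$ of size $s$, let $E_J$ have two columns for each $i\in J$ with $i\le h$, namely the unit vectors of the two ends of $e_i$.
We describe a recursive procedure that decides these edges in order.
Its input is
\[T_J\coloneqq[\,X_s\ \ E_J\,]^\top A^{-1}\,[\,Y_s\ \ E_J\,]\bmod u^{\ell_s},\]
where $A$ is the matrix $A_i$ of the current graph.
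We also maintain the Pfaffian $P$ of the current graph, up to a fixed nonzero scalar.
The input of the root call is computed directly, in $\tO(q^\omega\delta)$ time.
Blocks without edges are skipped.

Suppose that $s=1$, and let $e=\{v,v'\}$ be the edge of $J$.
By~\eqref{eq:Pe}, deleting $e$ changes $P$ to
\[P'=P\cdot\bigl(1-A^e_{v,v'}\,(A^{-1})_{v',v}\bigr).\]
The input contains $(A^{-1})_{v',v}$ to precision $5q\delta$, and $\deg P'\le q\delta/2$.
So we can compute $P'$, translate it back to $y$, and test its coefficient of $y^k$, all in $\tO(q\delta)$ time.
If the coefficient is nonzero, we delete $e$ and replace $P$ by $P'$.

Suppose that $s>1$, and let $J_1,J_2$ be the halves of $J$.
Extend $T_J$ to precision $2\ell_s=\ell_{s/2}$ by Lemma~\ref{lem:doubling}, and call the procedure for $J_1$ on the appropriate submatrix.
When this call returns, the current matrix is $A'=A-E_J\Gamma E_J^\top$.
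Here $\Gamma$ is a known block-diagonal polynomial matrix, with the $2\times2$ block of $A^e$ for each edge $e$ just deleted, and zeros elsewhere.
The Woodbury identity gives
\[(A')^{-1}=A^{-1}+A^{-1}E_J\,\Gamma\,\bigl(I-E_J^\top A^{-1}E_J\,\Gamma\bigr)^{-1}E_J^\top A^{-1}.\]
The inner matrix is invertible over $\bF[[u]]$, because its determinant $\det A'/\det A$ is a unit.
Multiply the identity by $[\,X_s\ E_J\,]^\top$ on the left and by $[\,Y_s\ E_J\,]$ on the right.
Each occurrence of $A^{-1}$ then becomes a submatrix of $T_J$.
Hence we can update $T_J$ from $A$ to $A'$, modulo $u^{2\ell_s}$, in $\tO(s^\omega\ell_s)$ time.
We finish by calling the procedure for $J_2$ on a submatrix of the result.

The total time is $\sum_s(q/s)\cdot\tO(s^\omega q\delta/s)=\tO(b^\omega\delta)$, where $s$ ranges over the powers of two up to $q$.
\end{proof}

\begin{lemma}\label{lem:thin}
Given a thin subgraph $H$ and a weight $k$ that is feasible in $H$, one can construct a perfect matching of weight $k$, with high probability, in $\tO\bigl(n+(n/W^2)^\omega\,UW\bigr)$ time.
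\end{lemma}

\begin{proof}
Every edge of $H$ lies in a perfect matching, so a component with a vertex of degree $1$ is a single edge.
Put these edges into the solution, remove them with their ends, and subtract their weight from $k$.
By (T2) and (T3), $\rO(n/W)$ edges remain.
Each remaining component is an even cycle or contains a vertex of degree at least $3$.
Let $H'$ be the union of the components of the second kind.

The edges of $H'$ are partitioned into \emph{threads}.
These are paths whose inner vertices have degree $2$ and whose ends, possibly equal, have degree at least $3$.
By (T3), there are at most $16n/W^2$ threads.
Cut each thread into segments of $2W$ edges, at most one shorter segment of even length, and at most one further edge.

Along a segment, a perfect matching uses either all odd-numbered edges or all even-numbered edges, and no others.
The first choice covers the initial vertex of the segment, and the second covers its final vertex.
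Replace the segment by a path of two edges, whose weights are the total weights of these two choices, in this order.
If the two ends coincide, the new edges are parallel.
The replacement induces a weight-preserving bijection between perfect matchings.

The resulting graph $H''$ has $\rO(n/W^2)$ vertices and edges, and weights at most $UW$.
Compute its set $S_0$ of feasible weights by Lemma~\ref{lem:sparse}, with $S_0=\{0\}$ if $H''$ is empty.
The $i$th cycle component has two perfect matchings; let $S_i$ be the set of their weights.
We need $k_i\in S_i$ with $\sum_{i\ge0}k_i=k$.
To find them, compute sumsets along a balanced binary tree by fast convolution, and then descend from the root, splitting the target at each node by a linear scan.
The total weight is $\rO(nU/W)$, so this takes $\tO(nU/W)$ time.
This is within the stated bound because $n/W^2\ge1/4$.
Finally, construct a perfect matching of weight $k_0$ in $H''$ by Lemma~\ref{lem:sparse}, expand the segments, and add the chosen matchings of the cycles.
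\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
One \emph{round} of the algorithm is as follows.
\begin{enumerate}
\item Draw the costs by tossing coins of bias $1/W$. End the round if some cost exceeds $d$.
\item Compute all the graphs $H_k$ by Lemma~\ref{lem:supports}.
\item For each $k$, run the algorithm of Lemma~\ref{lem:thin} on $H_k$, stopping it if it fails or exceeds its time bound.
Keep the result if it is a perfect matching of $G$ of weight $k$.
\end{enumerate}
There are $\rO(nU)$ values of $k$, so a round takes time
\begin{equation}\label{eq:time}
\tO\bigl(n^3UW+n^{\omega+1}U^2W^{1-2\omega}\bigr).
\end{equation}

Fix a feasible $k$.
By Corollary~\ref{cor:thin}, with probability at least $1/2$ the round passes its first step and $G_k$ is thin.
By definition, $k$ is feasible in $G_k$.
Conditioned on such costs, Lemmas~\ref{lem:supports} and~\ref{lem:thin} produce a matching of weight $k$ with high probability.
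So a round succeeds for $k$ with probability at least $1/3$.
By the union bound, $\rO(\log n)$ independent rounds succeed for all feasible $k$ with high probability.

For $U=1$, let $W$ be the least power of two that is at least $\max\{2,n^{1/2-1/\omega}\}$.
Both terms in~\eqref{eq:time} are then $\tO(n^{7/2-1/\omega})$. \qed

\section{Extensions}\label{sec:ext}
\subsection{Integer Weights and Three Colors}
\begin{proof}[Proof of Theorem~\ref{thm:integer}]
Run the algorithm of Section~\ref{sec:proof}, where $W$ is the least power of two that is at least $\max\{2,(Un^{\omega-2})^{1/(2\omega)}\}$.
Since $U\le n^2$, we have $W\le2\sqrt n$, as required.
The second term in~\eqref{eq:time} is at most the first, which is $\tO(U^{1+1/(2\omega)}n^{7/2-1/\omega})$.
\end{proof}

\begin{corollary}
Let the edges of a simple graph on $n$ vertices be colored red, blue, and yellow.
One can construct a perfect matching for every attainable triple of color counts, with high probability, in $\tO(n^{9/2-1/(2\omega)})$ time in total.
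\end{corollary}

\begin{proof}
Give the three colors the weights $0$, $1$, and $n$.
A perfect matching has $n/2$ edges, so its weight determines its color counts.
Apply Theorem~\ref{thm:integer} with $U=n$.
\end{proof}

\subsection{Uniquely Attained Weights}
\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Use the Tutte matrix without costs, and substitute $y=y_0+u$ for a random $y_0$.
Run the procedure in the proof of Theorem~\ref{thm:diagonal} with $\delta=1$.
The parameter $\lambda$ is now absent, so each block needs only one application of Lemma~\ref{lem:doubling}.
The recursion takes $\sum_s(q/s)\cdot\tO(s^\omega q/s)=\tO(n^\omega)$ time, and the remaining steps take $\tO(n^2)$ time.

Applied to the matrices $B_0$ and $B_1$ in the proof of Lemma~\ref{lem:supports}, this gives $Q_{v,0}$ and $Q_{v,1}$ for all $v$, up to a common factor.
Suppose that $M$ is the only perfect matching of weight $k$, and let $e$ be its edge at $v$.
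Then $[y^k]Q_{v,1}=\gamma_e\cdot[y^k]Q_{v,0}$, and $[y^k]Q_{v,0}\ne0$ with high probability.
So one division for each pair $(k,v)$ identifies the edge.
We check the resulting candidate for each $k$ and discard it if it is not a perfect matching of weight $k$.
\end{proof}

For general weights, our algorithm writes down at least $n^3$ coefficients in Section~\ref{sec:diagonal}, although it reads only $\tO(n^2)$ of them.
This suggests the following step towards target (3) of Question~\ref{qu:SY}.

\begin{question}
Can perfect matchings of all feasible weights in a $0/1$-weighted graph be constructed in $\rO(n^{3-\varepsilon})$ time for some $\varepsilon>0$?
\end{question}

\end{document}
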